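\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathcal R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}
\newcommand{\avg}{\mathrm{AvgRank}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\Prob}{\textnormal{\textsc{Min-Avg}$_{\mathrm{exp}}$ \textsc{HR opt}}}

\title{The Approximation Threshold of Capacity Expansion\\ in the Many-to-one Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
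In the capacity expansion problem, a planner distributes a budget of extra spots among $m$ hospitals so as to minimize the total rank that $n$ residents obtain in a stable matching. Preferences are strict and complete, and the initial capacities suffice for all residents. Bobbio, Carvalho, Lodi and Torrico gave an inapproximability factor of roughly $\sqrt n$ for this problem.

We show that the approximation threshold in terms of the number of residents is $n$, including the leading constant. First, for every fixed $\varepsilon>0$, approximating within $(1-\varepsilon)n$ is NP-hard, even if all hospitals share one preference list and all initial capacities are $0$ or $1$. Second, a deterministic polynomial-time algorithm respects the budget exactly and achieves the factor $nm/(n+m-1)\le\min\{n,m\}$. Finally, unless P=NP, this guarantee is within a factor $2+\varepsilon$ of the best possible when $m$ is any prescribed, efficiently computable function of $n$ that is polynomially related to $n$. A linear lower bound also holds when $m=n$ and every initial capacity is $1$.
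\end{abstract}

\section{Introduction}

Stable matchings are used to assign residents to hospitals \cite{Roth84} and students to schools \cite{AS03}. In the underlying model, the many-to-one stable matching problem (HR), each side ranks the other and each hospital has a capacity. Once the capacities are given, the deferred acceptance (DA) algorithm finds the stable matching that is best for all residents \cite{GS62}.

A planner who can fund additional positions must also decide where to put them. Bobbio et al.\ \cite{Planning} formalized this decision, measuring a matching by the sum of the ranks that residents give to their hospitals. Bobbio, Carvalho, Lodi and Torrico \cite[Theorem 3.1]{BCLT} state that the problem is NP-complete and that, with $n$ residents, it has no $(n/2)^{(1-\varepsilon)/2}$-approximation unless P=NP. On the other side, every feasible solution is an $m$-approximation, where $m$ is the number of hospitals. This gives no guarantee in terms of $n$, since hospitals may start with capacity zero and $m$ may be much larger than $n$. We answer the following question:
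\begin{quote}\it
With $n$ residents and a budget that may not be exceeded, how close to the best capacity expansion can a planner get in polynomial time?
\end{quote}

\subsection{Related Work}

Adding spots never hurts a resident under DA \cite{GS85,RS90}. For the choice of where to add them, Bobbio et al.\ \cite{Planning} give integer programs, a cutting-plane method and heuristics, and Abe, Komiyama and Iwasaki \cite{AKI} use Monte Carlo tree search. The closest work to ours is \cite{BCLT}. Its square-root bound, which is also the one quoted in the later study \cite{GNSV}, is the strongest published lower bound that we know for this problem. The paper \cite{BCLT} also gives a factor $n^{1-\varepsilon}$, but for a more general problem in which each class of a partition of the hospitals has its own budget. We know of no published polynomial-time algorithm that respects the budget and improves on the trivial factor $m$.

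Other work makes the added capacity the objective. Chen and Cs\'aji \cite{CC} rule out constant-factor approximations for the number of spots needed to match every resident stably, and they prove an almost linear lower bound when the matching must be stable and Pareto-efficient. They also observe that the first of these problems reduces to a rank-based one. Versions with costs and with ties are studied in \cite{BLNR} and \cite{RNN}. Gokhale et al.\ \cite{GNSV} modify capacities to match a given pair or to stabilize a given matching.

Several of our ingredients have precedents. Padding lists to create a gap in rank is used by Manlove et al.\ \cite{MIIMM}. From \cite{BCLT} we take the use of zero-capacity hospitals as padding and of spare hospitals that supply the required total capacity. Encoding a covering problem through residents whose priority constrains the use of extra spots follows the spirit of \cite{CC}. Our source of hardness is a theorem of Dinur, Guruswami, Khot and Regev \cite{DGKR}. The algorithm uses the notion of an underdemanded hospital, as in Tang and Yu \cite{TY}, and pairwise independent hashing \cite{CW}. None of our proofs relies on the hardness results of \cite{BCLT}.

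\subsection{Contributions and Organization}

Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:hard} states our main result, Theorem~\ref{thm:main}, and proves its lower bound $(1-\varepsilon)n$. The difficulty is that extra spots may go to any hospital, including those that serve as padding. We prevent this with a single resident, the \emph{guard}, whose priority closes the padding to almost everybody else.

Section~\ref{sec:alg} proves the matching upper bound. We give an algorithm with factor
\[
\rho(n,m):=\frac{nm}{n+m-1}\le\min\{n,m\}.
\]
It lifts the capacity constraints of a set of hospitals and runs DA. We show that one of polynomially many candidate sets respects the budget and has small cost.

Section~\ref{sec:ext} adapts the reduction to markets with a prescribed number of hospitals and to markets with unit capacities. Section~\ref{sec:concl} concludes. Table~\ref{tab} collects the bounds.

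\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
\textsc{Instances} & \textsc{NP-hard factor} & \textsc{Achievable factor}\\\hline
General, previous bounds & $(n/2)^{(1-\varepsilon)/2}$ \cite{BCLT} & $m$ (trivial)\\\hline
General & $(1-\varepsilon)n$ (Thm.~\ref{thm:main}) & $n$\\
Master list, $c_j\in\{0,1\}$ & $(1-\varepsilon)n$ (Thm.~\ref{thm:main}) & $n$\\
$m=\mu(n)$ & $(\frac12-\varepsilon)\rho(n,m)$ (Thm.~\ref{thm:shape}) & $\rho(n,m)$\\
Master list, $m=n$, $c_j=1$ & $(\frac1{12}-\varepsilon)n$ (Thm.~\ref{thm:unit}) & $n^2/(2n-1)$\\\hline
\end{tabular}
\caption{Approximability of capacity expansion with $n$ residents, $m$ hospitals and initial capacities $c_j$. The function $\mu$ is efficiently computable and polynomially related to $n$. The new upper bounds all follow from Theorem~\ref{thm:main}(ii).}
\label{tab}
\end{table}

\section{Preliminaries and Problem Definition}\label{sec:prelim}

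We use the model of \cite{BCLT}. An HR instance $\Gamma=\langle\R,\Hs,\succ,\bc\rangle$ has a set $\R$ of $n\ge1$ residents, a set $\Hs$ of $m$ hospitals, and non-negative integer capacities $\bc\in\ZZ_+^{\Hs}$ with $\sum_jc_j\ge n$. Every agent has a strict and complete preference list over the other side. If all hospitals have the same list, it is called a \emph{master list}.

A \emph{matching} $M$ gives each resident $i$ at most one hospital $M(i)$, and each hospital $j$ a set $M(j)$ of at most $c_j$ residents. Hospital $j$ is \emph{full} if $|M(j)|=c_j$; in particular, a hospital of capacity zero is full. Residents prefer any hospital to being unassigned. The matching is \emph{stable} if it has the following property.
\begin{itemize}
\item[(S)] Whenever a resident $i$ prefers a hospital $j$ to her assignment, $j$ is full and prefers each of its residents to $i$.
\end{itemize}
Since $\sum_jc_j\ge n$, a stable matching assigns every resident.

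In the DA algorithm, residents propose in order of preference, and each hospital keeps its best proposers up to its capacity and rejects the others. We write $\DA(\bc)$ for the output and use two classical facts.
\begin{itemize}
\item[(F1)] $\DA(\bc)$ is stable, is computed in polynomial time, and is weakly preferred by every resident to every other stable matching \cite{GS62}.
\item[(F2)] If $\bc\le\bc'$ componentwise, every resident weakly prefers $\DA(\bc')$ to $\DA(\bc)$ \cite{GS85,RS90}; see also \cite[Corollary 1]{GNSV}.
\end{itemize}

\paragraph{Notation.} Preference lists are written from best to worst. A set inside a list stands for its elements in a fixed order, which is the same in all lists. Trailing dots stand for all remaining agents in any order. The position of $j$ in the list of $i$ is $\rank_i(j)\in\{1,\dots,m\}$.

\subsection{Problem Definition}

As in \cite{BCLT}, the cost of a matching is the unnormalized sum
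\[
\avg(M):=\sum_{i\in\R}\rank_i(M(i)).
\]
For $\bt\in\ZZ_+^{\Hs}$, let $\Gamma_{\bt}$ be the instance with capacities $\bc+\bt$.

\begin{problem}[\Prob]\mbox{}
\begin{center}\fbox{\begin{minipage}{0.9\textwidth}\upshape
\textsc{instance}: An HR instance $\Gamma$ and a budget $B\in\ZZ_+$.\\
\textsc{solution}: A vector $\bt\in\ZZ_+^{\Hs}$ with $\sum_jt_j\le B$ and a stable matching $M$ of $\Gamma_{\bt}$.\\
\textsc{objective}: Minimize $\avg(M)$.
\end{minipage}}\end{center}
\end{problem}

We denote the optimal value by $\OPT$. An $\alpha$-approximation algorithm returns a solution of cost at most $\alpha\cdot\OPT$.

\section{The Capacity Expansion Problem}\label{sec:hard}

The following theorem determines the approximability of the problem in terms of $n$.

\begin{theorem}\label{thm:main}\mbox{}
\begin{itemize}
\item[(i)] For every fixed $\varepsilon\in(0,1)$, \Prob{} has no polynomial-time $(1-\varepsilon)n$-approximation algorithm unless $\mathrm P=\mathrm{NP}$. This holds even if the hospitals have a master list and all initial capacities are in $\{0,1\}$.
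\item[(ii)] \Prob{} has a deterministic polynomial-time approximation algorithm with factor $\rho(n,m)=nm/(n+m-1)\le n$.
\end{itemize}
\end{theorem}

We prove (i) here and (ii) in Section~\ref{sec:alg}. The hard instances in (i), like those of \cite{BCLT}, have many more hospitals than residents. By (ii), this is unavoidable for small $\varepsilon$.

\paragraph{The role of the guard.} Suppose that we want to penalize a resident who misses her first choices by listing $d$ hospitals of capacity zero next. On its own this fails, because the planner can give her a spot at the first of them. Now add a resident of higher priority, the guard, who lists the same $d$ hospitals and then a hospital with a free spot. If the budget is so tight that this spot must be used, the guard is turned down by all $d$ hospitals. By (S), they are then closed to all residents of lower priority. The guard pays $d$ once, and nearly $n$ other residents become exposed to the same penalty.

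\medskip
To make either almost none or almost all of these residents miss their first choices, we reduce from a gap problem. A set of vertices of a hypergraph is \emph{independent} if it contains no edge entirely.

\begin{theorem}[Dinur, Guruswami, Khot and Regev \cite{DGKR}]\label{thm:dgkr}
For every $\eta\in(0,1/4)$ there is an integer $k$ such that, given a $k$-uniform hypergraph $G=(V,E)$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[] YES: $G$ has an independent set of size at least $(1-\eta)|V|$.
\item[] NO: every independent set of $G$ has size at most $\eta|V|$.
\end{itemize}
\end{theorem}

The gap proved in \cite{DGKR} is $1-\frac1{k-1}-\delta$ versus $\delta$, for all $k\ge3$ and small $\delta>0$; see Lemmas 4.2 and 4.3 of the arXiv version. As noted there, vertex weights are removed by duplicating vertices. Taking $k$ large gives the statement above.

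\subsection{Design of the Instance}\label{sec:design}

Fix a rational $\eta\in(0,1/4)$, and let $G=(V,E)$ be as in Theorem~\ref{thm:dgkr}. Put
\[
N=|V|,\qquad \kappa=\lceil(1-\eta)N\rceil,\qquad r=1+k|E|+N.
\]
The construction depends on two positive integers $T,d$ and on a component called the \emph{fence}. We fix them in Section~\ref{sec:proof}, and differently in Section~\ref{sec:ext}.

\paragraph{Residents.} The \emph{core} residents are
\begin{itemize}
\item the \emph{guard} $g$;
\item a \emph{checker} $x_{e,v}$ for each $e\in E$ and $v\in e$;
\item a \emph{counter} $y_v$ for each $v\in V$;
\item a set $P_v$ of $T$ residents for each $v\in V$. Together, these sets form the \emph{crowd}.
\end{itemize}
There is also a possibly empty set $\Q$ of \emph{fence} residents. Thus $n=TN+r+|\Q|$.

\paragraph{Budget.} We set $B=TN+r-(1+\kappa+|E|)$, which is positive.

\paragraph{Hospitals and capacities.} The hospitals are
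\begin{itemize}
\item two \emph{doors} $a_v,b_v$ for each $v\in V$, of capacity $0$;
\item a \emph{corridor} $\D$ of $d$ hospitals of capacity $0$;
\item \emph{posts} $s_0,s_1,\dots,s_\kappa$ and $s_e$ for $e\in E$, of capacity $1$;
\item a set $\F$ of \emph{fence} hospitals. Each $q\in\Q$ has a \emph{home} $\tau(q)\in\F$, and the capacity of a fence hospital is the number of residents whose home it is;
\item a \emph{reserve} $\X$ of total capacity $B$. Unless stated otherwise, it consists of $B$ hospitals of capacity $1$.
\end{itemize}
The total capacity is $n$, because
\begin{equation}\label{eq:tight}
\sum_{j\notin\X}c_j=1+\kappa+|E|+|\Q|=n-B.
\end{equation}

\paragraph{Preference lists.} The residents have the following lists. The vertical bar is only a marker for the analysis.
\begin{align*}
g&:\ \D,\ s_0,\ \F\ \mid\ \dots\\
x_{e,v}&:\ a_v,\ s_e,\ \D,\ \F\ \mid\ \dots\\
y_v&:\ b_v,\ s_1,\dots,s_\kappa,\ \D,\ \F\ \mid\ \dots\\
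i\in P_v&:\ a_v,\ b_v,\ \D,\ \F\ \mid\ \dots\\
q\in\Q&:\ \tau(q),\ \D,\ \F\setminus\{\tau(q)\}\ \mid\ \dots
\end{align*}
Every hospital ranks the guard first, then the checkers, then the counters, then the crowd, and finally $\Q$. All hospitals order the core residents in the same way. Their orders on $\Q$ are part of the choice of the fence.

A solution is \emph{confined} if every resident is assigned to a hospital before her bar. The purpose of the fence is to make all other solutions expensive.

\subsection{Useful Lemmata}

Both lemmata hold for all $T$ and $d$ and for every fence.

\begin{lemma}\label{lem:yes}
In the YES case, $\OPT\le(1+\eta)n+d+r^2$.
\end{lemma}

\begin{proof}
Let $I$ be an independent set of size exactly $\kappa$. Define $M$ as follows.
\begin{itemize}
\item The guard goes to $s_0$, and each fence resident goes to her home.
\item For $v\in I$, the set $P_v$ and all checkers $x_{e,v}$ go to $a_v$.
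\item The $\kappa$ counters $y_v$ with $v\in I$ go to $s_1,\dots,s_\kappa$, one to each, in decreasing order of priority.
\item For $v\notin I$, the set $P_v$ and the counter $y_v$ go to $b_v$, and each checker $x_{e,v}$ goes to $s_e$.
\end{itemize}
Every edge $e$ has a vertex outside $I$, so $s_e$ receives a resident. Hence $t_j:=|M(j)|-c_j\ge0$ for all $j\notin\X$. Put $t_j=0$ for $j\in\X$. By \eqref{eq:tight}, $\sum_jt_j=B$.

We check (S) in $\Gamma_{\bt}$. Suppose that $i$ prefers $j$ to $M(i)$. There are two possibilities. In the first, $j$ is a corridor hospital, a door $a_v$ with $v\notin I$, or a door $b_v$ with $v\in I$. Then $j$ still has capacity zero. In the second, $i$ is a counter assigned to some $s_h$, and $j=s_{h'}$ with $1\le h'<h$. Then $j$ is full and its only resident has higher priority than $i$. So $M$ is stable.

It remains to sum $\rank_i(M(i))-1$ over all residents. The guard contributes $d$, the crowd $T(N-\kappa)\le\eta n$, and the fence residents $0$. The checkers and counters contribute at most $k|E|+\kappa^2\le r^2$.
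\end{proof}

\begin{lemma}\label{lem:no}
In the NO case, every confined solution $(\bt,M)$ has $\avg(M)\ge(1-2\eta)TNd$.
\end{lemma}

\begin{proof}
No resident is assigned to $\X$. By \eqref{eq:tight}, the other hospitals have total capacity at most $n$ in $\Gamma_{\bt}$, so all of them are full. In particular, every post holds a resident who lists it before her bar. We draw three conclusions from (S).

First, $s_0$ holds the guard. She prefers every corridor hospital to $s_0$, so the corridor holds no member of the crowd.

Second, let $A$ be the set of vertices $v$ such that $a_v$ holds a member of the crowd. Each post $s_e$ holds some checker $x_{e,v}$. She prefers $a_v$ and has priority over the crowd, so $v\notin A$. Hence $A$ is independent, and $|A|\le\eta N$.

Third, let $A'$ be the set of vertices $v$ such that $b_v$ holds a member of the crowd. The posts $s_1,\dots,s_\kappa$ hold at least $\kappa$ counters. Each such counter $y_v$ prefers $b_v$ and has priority over the crowd, so $v\notin A'$. Hence $|A'|\le N-\kappa\le\eta N$.

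There are at least $(1-2\eta)N$ vertices $v\notin A\cup A'$. For each of them, no member of $P_v$ is assigned to $a_v$, $b_v$ or $\D$, so all $T$ members have rank greater than $d$.
\end{proof}

\subsection{\Prob{} is Hard to Approximate within $(1-\varepsilon)n$}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\eta<\varepsilon/4$, $\Q=\emptyset$ and $T=\lceil r/\eta\rceil$. Then $n=TN+r$ and $TN\ge(1-\eta)n$. Let $d=\lceil(2n+r^2)/\eta\rceil$, and let $\F$ consist of $TNd$ hospitals of capacity zero. The instance is built in polynomial time, has a master list, and has capacities in $\{0,1\}$.

In the YES case, Lemma~\ref{lem:yes} gives $\OPT\le(1+\eta)d$.

A solution that is not confined has a resident of rank greater than $|\F|=TNd$. Together with Lemma~\ref{lem:no}, this gives $\OPT\ge(1-2\eta)(1-\eta)nd$ in the NO case.

The ratio of the two bounds is
\[
\frac{(1-2\eta)(1-\eta)}{1+\eta}\,n\ \ge\ (1-4\eta)n\ >\ (1-\varepsilon)n.
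\]
Thus a $(1-\varepsilon)n$-approximation algorithm would distinguish the two cases of Theorem~\ref{thm:dgkr}.
\end{proof}

\section{The Approximation Algorithm}\label{sec:alg}

We now prove Theorem~\ref{thm:main}(ii). For the analysis, fix an optimal solution $(\bt^*,M^*)$. By (F1), we may assume that $M^*=\DA(\bc+\bt^*)$. Let
\[
Z^*=\{j\in\Hs:\ \text{some resident $i$ prefers $j$ to $M^*(i)$}\}.
\]
The hospitals outside $Z^*$ are the underdemanded ones. Since $\OPT-n$ is the number of pairs $(i,j)$ with $j\succ_iM^*(i)$, we have
\begin{equation}\label{eq:lb}
\OPT\ge n+|Z^*|.
\end{equation}
Our goal is to find a solution of cost at most $n(|Z^*|+1)$ without knowing $Z^*$.

\subsection{Design of the Candidate Solutions}

For $U\subseteq\Hs$, let $\bc^U$ be obtained from $\bc$ by adding $n$ spots to every hospital in $U$. We run DA with these capacities and pay only for the extra spots that are used:
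\[
M^U=\DA(\bc^U),\qquad t^U_j=\max\{0,\,|M^U(j)|-c_j\}.
\]
Since $|M^U(j)|\le c_j+t_j^U\le c_j^U$ for all $j$, the matching $M^U$ is stable in $\Gamma_{\bt^U}$. Thus $(\bt^U,M^U)$ is a solution whenever $\sum_jt_j^U\le B$.

Let $f_i(U)$ be the length of the longest prefix of the list of $i$ that is disjoint from $U$. Under $\bc^U$, a hospital of $U$ can be full only if it holds all residents. By (S), no resident prefers such a hospital to her assignment in $M^U$. Therefore
\begin{equation}\label{eq:ub}
\avg(M^U)\le n+\sum_{i\in\R}f_i(U).
\end{equation}

\subsection{Useful Lemmata}

The first lemma shows that avoiding $Z^*$ is enough to respect the budget.

\begin{lemma}\label{lem:budget}
If $U\cap Z^*=\emptyset$, then $\sum_jt_j^U\le B$.
\end{lemma}

\begin{proof}
Let $\bc'$ be the componentwise maximum of $\bc+\bt^*$ and $\bc^U$. It differs from $\bc+\bt^*$ only on $U$. In the run of DA that produces $M^*$, every hospital that rejects a resident belongs to $Z^*$. So the hospitals of $U$ reject nobody, and raising their capacities leaves the run unchanged. Hence $\DA(\bc')=M^*$. Since $\bc^U\le\bc'$, fact (F2) shows that every resident weakly prefers $M^*$ to $M^U$.

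We claim that, for every hospital $j$,
\[
\min\{c_j,|M^U(j)|\}\ \ge\ \min\{c_j,|M^*(j)|\}.
\]
This is clear if $|M^U(j)|\ge c_j$. Otherwise $j$ is not full in $M^U$. Each $i\in M^*(j)$ weakly prefers $j$ to $M^U(i)$, and by (S) this preference is not strict. Hence $M^*(j)\subseteq M^U(j)$, and the claim follows.

Both matchings assign all $n$ residents, so
\[
\sum_jt_j^U=n-\sum_j\min\{c_j,|M^U(j)|\}\le n-\sum_j\min\{c_j,|M^*(j)|\}\le\sum_jt_j^*\le B.\qedhere
\]
\end{proof}

The remaining task concerns only the residents' lists. We need a set that avoids an unknown set $Z$ and appears early in the lists on average. In the next two lemmata, $H$ is any finite set equipped with $n$ linear orders, called lists, and $f_i$ is defined as above.

For $Y\subseteq H\setminus Z$, let $\phi_i^Z(Y)$ be the number of elements \emph{outside $Z$} in the longest prefix of list $i$ that is disjoint from $Y$. A random set of density proportional to $1/|Z|$ avoids $Z$ with constant probability and makes these numbers small. The following lemma is a deterministic version of this observation. Its proof is in the Appendix.

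\begin{lemma}\label{lem:sample}
Given $H$ and an integer $1\le z\le|H|$, one can compute in polynomial time a family $\mathcal Y(H,z)$ of subsets of $H$ with the following property. For every $Z\subseteq H$ of size $z$, some $Y\in\mathcal Y(H,z)$ satisfies $Y\cap Z=\emptyset$ and $\sum_i\phi_i^Z(Y)\le nz/8$.
\end{lemma}

Since $f_i(Y)\le z+\phi_i^Z(Y)$, this already gives $\sum_if_i(Y)\le\frac98nz$. To remove the factor $\frac98$, we branch on the element that appears most often near the top of the lists.

\begin{lemma}\label{lem:family}
Given $H$, its $n$ lists and an integer $0\le z\le|H|$, one can compute in polynomial time a family $\mathcal U(H,z)$ of subsets of $H$ with the following property. For every $Z\subseteq H$ of size $z$, some $U\in\mathcal U(H,z)$ satisfies $U\cap Z=\emptyset$ and $\sum_if_i(U)\le nz$.
\end{lemma}

\begin{proof}
We use induction on $z$. The family $\mathcal U(H,0)=\{H\}$ has the required property.

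For $z\ge1$, put $\ell=\lceil z/2\rceil$, and call the first $\ell$ elements of a list its \emph{head}. Let $j^\circ$ be an element that lies in the largest number of heads, and write this number as $\alpha n$. Define
\[
\mathcal U(H,z)=\mathcal U(H\setminus\{j^\circ\},z-1)\ \cup\ \{Y\cup\{j^\circ\}:Y\in\mathcal Y(H,z)\},
\]
where the recursive call uses the lists with $j^\circ$ deleted. There is one recursive call per level, so the running time is polynomial. Now fix $Z$ of size $z$.

\emph{Case 1: $j^\circ\in Z$.} By induction, the first family contains a set $U$ that avoids $Z$ and has $\sum_if_i(U)\le n(z-1)$ in the shortened lists. Reinserting $j^\circ$ increases each $f_i(U)$ by at most one.

\emph{Case 2: $j^\circ\notin Z$.} Take $Y$ from Lemma~\ref{lem:sample}. The set $U=Y\cup\{j^\circ\}$ avoids $Z$. Call a list \emph{late} if its head is disjoint from $U$, and let $\beta n$ be the number of late lists. Since $j^\circ\in U$,
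\begin{equation}\label{eq:b1}
\beta\le1-\alpha.
\end{equation}
The head of a late list $i$ has at most $\phi_i^Z(Y)$ elements outside $Z$, and each element of $Z$ lies in at most $\alpha n$ heads. Counting the entries in the heads of late lists gives $\beta n\ell\le z\alpha n+nz/8$. Since $\ell\ge z/2$,
\begin{equation}\label{eq:b2}
\beta\le2\alpha+\tfrac14.
\end{equation}
Adding twice \eqref{eq:b1} to \eqref{eq:b2} yields $\beta\le3/4$. A late list has $f_i(U)\le z+\phi_i^Z(Y)$, and every other list has $f_i(U)\le\ell-1\le z/2$. Therefore
\[
\sum_if_i(U)\le\beta nz+\frac{nz}8+(1-\beta)\frac{nz}2=\Big(\frac58+\frac\beta2\Big)nz\le nz.\qedhere
\]
\end{proof}

\subsection{\Prob{} is Approximable within $\rho(n,m)$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The algorithm computes $(\bt^U,M^U)$ for every $z\in\{0,\dots,m\}$ and every $U\in\mathcal U(\Hs,z)$. Among the pairs with $\sum_jt^U_j\le B$, it returns one of least cost. This takes polynomial time.

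For $z=|Z^*|$, Lemma~\ref{lem:family} provides a candidate $U$ that avoids $Z^*$ and has $\sum_if_i(U)\le nz$. It respects the budget by Lemma~\ref{lem:budget}. Its cost is at most $n(z+1)$ by \eqref{eq:ub}, and trivially at most $nm$. Put $u=\min\{z+1,m\}$. By \eqref{eq:lb}, $\OPT\ge n+u-1$, so
\[
\frac{\avg(M^U)}{\OPT}\le\frac{nu}{n+u-1}\le\frac{nm}{n+m-1}.
\]
The last step holds because $u/(n+u-1)$ is nondecreasing for $u\ge1$.
\end{proof}

\begin{remark}\upshape
The polynomial in Lemma~\ref{lem:sample} has a large degree, which is due only to derandomization. One can instead put each element in $Y$ independently with probability $16/(z+16)$. Then $Y$ avoids $Z$ with probability at least $e^{-16}$. Conditioned on this event, the expectation of each $\phi_i^Z(Y)$ is at most $z/16$. By Markov's inequality, $Y$ has both properties of Lemma~\ref{lem:sample} with probability at least $e^{-16}/2$. A (large) constant number of samples can therefore replace each family $\mathcal Y(H,z)$. This gives the factor $\rho(n,m)$ with probability at least $1/2$, using $O(m^2)$ runs of DA.
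\end{remark}

\section{Extensions}\label{sec:ext}

The fence of Section~\ref{sec:proof} uses many hospitals. We now replace it by smaller fences, in which one resident who passes her bar forces many others to accept a bad rank.

\subsection{Markets with a Prescribed Number of Hospitals}

\begin{theorem}\label{thm:shape}
Fix $\varepsilon\in(0,1/2)$ and an integer $C\ge1$. Let $\mu$ be an integer-valued function, computable in time polynomial in $n$, with $n^{1/C}\le\mu(n)\le n^C$ for all $n\ge1$. Unless $\mathrm P=\mathrm{NP}$, \Prob{} has no polynomial-time $(\frac12-\varepsilon)\rho(n,m)$-approximation algorithm on the instances with $m=\mu(n)$.
\end{theorem}

\begin{proof}
Take $\eta<\varepsilon/3$ and $T=2\lceil6r^2/\eta\rceil^C$. The fence has two hospitals $\tau_1,\tau_2$. They are the homes of two sets $\Q_1,\Q_2$, respectively, of $TN/2$ residents each. Hospital $\tau_1$ prefers $\Q_2$ to $\Q_1$, and $\tau_2$ prefers $\Q_1$ to $\Q_2$. The orders on $\Q$ are otherwise arbitrary. The reserve is a single hospital of capacity $B$.

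We have $n=2TN+r$. Put $m=\mu(n)$ and $d=m-(2N+\kappa+|E|+4)$, so that there are exactly $m$ hospitals. The choice of $T$ gives $6r^2\le\eta\min\{n,m\}$. Hence
\[
d\ge m-6r\ge(1-\eta)m\qquad\text{and}\qquad TN\ge(1-\eta)n/2.
\]
The construction takes polynomial time.

We claim that a solution that is not confined costs at least $TNd$. Let $i$ be assigned beyond her bar. By (S), both fence hospitals are full, so together they hold at least $|\Q|$ residents, none of whom is $i$. Thus either $i$ is a core resident or $\F$ holds a core resident. In both cases some core resident prefers all of $\D$ to her assignment, so $\D$ holds no member of $\Q$.

Suppose that $i\notin\Q_2$; otherwise exchange the indices $1$ and $2$ in this paragraph. Hospital $\tau_2$ prefers $i$ to all of $\Q_2$, so by (S) it holds no member of $\Q_2$. The $TN/2$ members of $\Q_2$ are then neither at home nor in $\D$, and have rank greater than $d$. Moreover, $\tau_2$ holds at least $TN/2$ other residents, each of whom lists $\D$ before $\tau_2$. This proves the claim.

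In the NO case, the claim and Lemma~\ref{lem:no} give $\OPT\ge(1-2\eta)(1-\eta)^2nm/2$. In the YES case, Lemma~\ref{lem:yes} gives $\OPT\le(1+\eta)(n+m)$. Since $nm/(n+m)\ge(1-\eta)\rho(n,m)$, the ratio of these bounds is at least
\[
\tfrac12(1-6\eta)\rho(n,m)>(\tfrac12-\varepsilon)\rho(n,m).\qedhere
\]
\end{proof}

For $\mu(n)=\lceil\sqrt n\rceil$ we have $\rho(n,m)/m\to1$. So, in terms of the number of hospitals alone, the factor $(\frac12-\varepsilon)m$ is NP-hard to achieve.

\subsection{Markets with Unit Capacities}

A linear lower bound does not require hospitals of capacity zero.

\begin{theorem}\label{thm:unit}
Fix $\varepsilon\in(0,1/12)$. Unless $\mathrm P=\mathrm{NP}$, \Prob{} has no polynomial-time $(\frac1{12}-\varepsilon)n$-approximation algorithm, even if $m=n$, every initial capacity is $1$, and the hospitals have a master list.
\end{theorem}

\begin{proof}
Take $\eta<\varepsilon$, $T=\lceil5r^2/\eta\rceil$, $L=TN$ and $d=L$. The fence has hospitals $\tau_1,\dots,\tau_L$, listed in this order, and residents $q_1,\dots,q_L$, where $q_h$ has home $\tau_h$. All hospitals order $\Q$ as $q_1,\dots,q_L$, so there is a master list. The instance has $2L+r$ residents.

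Consider a solution that is not confined. We show, by downward induction on $h$, that $\tau_h$ holds a resident who precedes $q_h$ in the master list. A resident beyond her bar prefers $\tau_L$, and she is $q_L$ or precedes $q_L$. So (S) gives the case $h=L$. Now let $h\ge2$, and suppose that $\tau_h$ holds a resident $i$ who precedes $q_h$. Since $\tau_h$ is not her home, $i$ prefers $\tau_{h-1}$ to $\tau_h$. She is $q_{h-1}$ or precedes $q_{h-1}$, so (S) gives the case $h-1$.

Each $\tau_h$ therefore holds a resident other than $q_h$, and that resident lists $\D$ before $\tau_h$. The solution costs at least $L^2$. With Lemma~\ref{lem:no}, we obtain $\OPT\ge(1-2\eta)L^2$ in the NO case.

We now remove the zero capacities. For each of the $2N+L$ door and corridor hospitals, raise its capacity to $1$ and add a new resident, its \emph{anchor}, who ranks it first. Put the anchors at the top of the master list. All capacities are now $1$, and their sum still equals the number of residents. Thus $m=n=3L+r+2N\le3(1+\eta)L$.

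In every solution, each anchor gets her first choice. Otherwise, take the highest anchor who does not. By (S), her hospital holds a higher anchor, who then also misses her own first choice, a contradiction. As the anchors outrank all other residents, deleting them gives a bijection between the solutions of the new instance and those of the old one. Corresponding costs differ by exactly $2N+L$.

So the NO bound remains valid. In the YES case, Lemma~\ref{lem:yes} gives
\[
\OPT\le(1+\eta)(2L+r)+L+r^2+2N+L\le(4+2\eta)L+5r^2\le4(1+\eta)L.
\]
The ratio of the two bounds is at least
\[
\frac{(1-2\eta)L}{4(1+\eta)}\ge\frac{(1-2\eta)\,n}{12(1+\eta)^2}\ge\frac{(1-4\eta)\,n}{12}>\Big(\frac1{12}-\varepsilon\Big)n.\qedhere
\]
\end{proof}

\begin{remark}\upshape
These lower bounds have no analogue for capacity reduction as defined in \cite[Problem 2]{BCLT}, where $B$ spots must be removed, $\sum_jc_j-B\ge n$, and all residents remain assigned. The matching $\DA(\bc)$ leaves at least $B$ spots vacant. It stays stable when $B$ of them are removed, and it is optimal by (F1) and (F2). That problem is therefore solvable in polynomial time, so the hardness stated in \cite[Theorem 4.1]{BCLT} cannot hold under that definition unless P=NP.
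\end{remark}

\section{Conclusions}\label{sec:concl}

For strict and complete preferences and a single budget, capacity expansion can be approximated within the number $n$ of residents and, unless P=NP, within no smaller constant multiple of $n$. The two bounds have a common explanation. Each hospital that turns somebody down costs the optimum at least one unit of rank. Our algorithm pays at most $n$ units for each such hospital, and the guard forces every efficient algorithm to pay almost as much.

When both $n$ and $m$ are prescribed as in Theorem~\ref{thm:shape}, our bounds differ by a factor of two. In particular, it remains open whether the factor $(1-\delta)m$ is achievable for some constant $\delta>0$. The best constant for unit capacities, which lies between $1/12$ and $1/2$ when $m=n$, is also open.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:sample}}

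\begin{proof}
Choose a prime $p$ with $2|H|\le p\le4|H|$, and identify $H$ with a subset of $\{0,\dots,p-1\}$. Put $\theta=\lfloor p/(2z)\rfloor\ge1$ and $\pi=\theta/p$. Then
\[
\frac1{4z}\le\pi\le\frac1{2z}.
\]
For $\lambda,\nu\in\{0,\dots,p-1\}$, let
\[
W_{\lambda,\nu}=\{j\in H:\ (\lambda j+\nu)\bmod p<\theta\}.
\]
Let $\mathcal Y(H,z)$ consist of all unions of $257$ of these sets, with repetitions allowed. This family is computable in polynomial time.

Fix $Z$ of size $z$, and let $W=W_{\lambda,\nu}$ for a uniformly random pair $(\lambda,\nu)$. The events $j\in W$ have probability $\pi$ and are pairwise independent. Let $\mathcal E$ be the event $W\cap Z=\emptyset$. By the union bound, $\Pr[\mathcal E]\ge1-z\pi\ge1/2$.

Let $A\subseteq H\setminus Z$ have size $h\ge1$, and put $S=|W\cap A|$. For each $j\in A$,
\[
\Pr[j\in W\mid\mathcal E]\ \ge\ \Pr[j\in W\text{ and }\mathcal E]\ \ge\ \pi-z\pi^2\ \ge\ \pi/2.
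\]
Hence $\mathbb E[S\mid\mathcal E]\ge h\pi/2$. Also, by pairwise independence,
\[
\mathrm{Var}[S\mid\mathcal E]\le\mathbb E[(S-h\pi)^2\mid\mathcal E]\le2\,\mathrm{Var}[S]\le2h\pi.
\]
The Cauchy--Schwarz inequality gives $\Pr[S>0\mid\mathcal E]\ge\mathbb E[S\mid\mathcal E]^2/\mathbb E[S^2\mid\mathcal E]$. Therefore
\[
\Pr[S=0\mid\mathcal E]\le\frac{\mathrm{Var}[S\mid\mathcal E]}{\mathrm{Var}[S\mid\mathcal E]+\mathbb E[S\mid\mathcal E]^2}\le\frac{2h\pi}{2h\pi+(h\pi)^2/4}\le\Big(1+\frac h{32z}\Big)^{-1}.
\]

Now let $Y$ be the union of $257$ independent copies of $W$, each conditioned on $\mathcal E$. Then $Y$ always belongs to $\mathcal Y(H,z)$ and avoids $Z$. For $1\le h\le|H\setminus Z|$, we have $\phi_i^Z(Y)\ge h$ exactly when $Y$ misses the first $h$ elements of $H\setminus Z$ in list $i$. It follows that
\[
\mathbb E[\phi_i^Z(Y)]\le\sum_{h\ge1}\Big(1+\frac h{32z}\Big)^{-257}\le\int_0^\infty\Big(1+\frac x{32z}\Big)^{-257}dx=\frac{32z}{256}=\frac z8.
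\]
Summing over the $n$ lists, some outcome $Y$ satisfies $\sum_i\phi_i^Z(Y)\le nz/8$.
\end{proof}

\end{document}
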